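# On the optimal variance of quantum regression with few measured qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum neural network that measures $m$ qubits returns one of only $k=2^m$ values, which increases the variance of its predictions. For $d$ real labels, classical quantization theory suggests an excess error of order $k^{-2/d}$. In this work, we show that quantum data obey a different law. For a broad class of pure many-body states, including the ground states of the transverse field Ising chain, the least possible excess is asymptotically $\exp[-(2\pi^2\Gamma_d+o(1))(k/\mathcal V)^{2/d}]$ in units of the standard quantum limit. Here $\mathcal V$ is the volume of the family in the quantum Fisher metric. The constant $\Gamma_d$ depends only on $d$. It equals $1,2,4$ for $d=1,8,24$, where the exponent is attained by readouts built on the densest lattice sphere packings. For copies of a mixed state with one label, we prove that the classical term survives exactly on the labels at which the state commutes with its derivative. We also give a bound valid at every system size.

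## I. Introduction

In regression on quantum data, the label of a state is predicted by applying a trained circuit and measuring an observable [1, 2]. Architectures such as quantum convolutional neural networks measure only a few qubits [3]. Kardashin and Antipin [4] showed that this raises the prediction variance, and traced the effect to the small number of distinct eigenvalues of the observable. They solved a mixture model and real two-dimensional pure families, and studied ground states numerically. Their work leaves open how much accuracy must be lost with $m$ measured qubits, and hence how large $m$ should be.

The classical answer is the law of Bennett and Zador [5, 6]. Compressing a $d$-dimensional random vector with a density to $k$ values costs a mean squared error of order $k^{-2/d}$. For a uniform variable in $[0,1]$ the cost is $1/(12k^2)$, so each further bit gains a factor of four.

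In the present work, we find the quantum counterpart of this law, with its exact exponent and a converse against all measurements. The loss is doubly exponentially small in $m$: for one label, each further qubit raises it to roughly its fourth power. The reason is that a measurement can sample a wave function, whereas a classical observation can only be rounded.

Earlier work has asked how many outcomes suffice for exact optimality. Finite optimal measurements for covariant problems were built in [7], and Yamagata [8] gives the general Bayesian bound $(\dim\mathcal H)^2$. Measurement compression [9] concerns the rate of outcomes over many independent inputs, and Ref. [10] treats the binning of a fixed homodyne measurement. To our knowledge, the optimal trade-off studied here has not been determined before.

Our construction draws on the sampling theorem [11], and our converse is in the spirit of Landau's density theorem [12]. We evaluate the constant with the Cohn–Elkies linear program [13]. That last step is not new: this program has been applied to stealthy point configurations [14] and to positive cubature (see [15] and references therein).

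Section II defines the problem, and Section III introduces the tools. Section IV presents the results, and Section V concludes. The proofs are in the Appendices.

## II. Problem statement

Consider finite-dimensional states $\rho_\alpha$ with labels $\alpha$ distributed uniformly on $[0,1]^d$. A *readout* with $k$ outcomes is a positive operator-valued measure (POVM) $\{E_i\}_{i=1}^k$ together with values $\lambda_i\in\mathbb R^d$. For $k=2^m$, these are the readouts obtained by applying an arbitrary circuit and measuring $m$ auxiliary qubits. The cost of a readout is

$$R=\int\sum_i|\lambda_i-\alpha|^2\,\mathrm{Tr}\,E_i\rho_\alpha\,d\alpha .$$

This is the total variance plus the total squared bias, i.e., the cost of [4] with equal weights. Let $R_k$ be its infimum over readouts with $k$ outcomes, and put

$$R_\infty=\inf_kR_k,\qquad \Delta_k=R_k-R_\infty .$$

Our goal is to find $\Delta_k$. For systems of size $n$ one typically has $R_\infty\asymp1/n$. We therefore write $s=\sqrt n$, take $k=\lfloor\kappa s^d\rfloor$, and study

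$$\mathcal E_-(\kappa)=\liminf_{n\to\infty}n\Delta_k,\qquad \mathcal E_+(\kappa)=\limsup_{n\to\infty}n\Delta_k .$$

## III. Methods

By Naimark's extension, a readout is a joint measurement of commuting observables $N=(N_1,\dots,N_d)$ on a larger space. We may assume that its values lie in the cube of labels, since projecting them onto it does not increase the cost.

For $d=1$, let $\bar\rho=\int\rho_\alpha d\alpha$, and let $M$ solve $\bar\rho M+M\bar\rho=2\int\alpha\rho_\alpha d\alpha$ on the support of $\bar\rho$ [16]. Testing this equation on the eigenvectors of $M$ gives $0\le M\le1$. Expanding the square gives

$$R=R_\infty+\|(N-M)\sqrt{\bar\rho}\,\|_2^2, \tag{1}$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

By *random rounding* to a grid of step $h$ we mean moving each coordinate to one of its two neighboring grid points, with probabilities that preserve the mean. It adds at most $h^2/4$ per coordinate to the mean squared error.

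The following picture explains how to do better. Let $\psi(x-u)$ be a shifted Gaussian wave function with position variance $1/J$. Measuring $x$ and rounding to $h\mathbb Z$ adds a variance of order $h^2$. However, on wave functions with frequencies below $1/(2h)$, the map $\psi\mapsto(\sqrt h\,\psi(jh))_j$ is an isometry. It defines a measurement with values in $h\mathbb Z$ that adds no variance. The Gaussian has weight only about $e^{-2\pi^2/(Jh^2)}$ outside this band.

In $d$ dimensions we need the most economical sampling rule. Write $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi\cdot x}dx$, and let $B_r$ be the open ball of radius $r$ about the origin. A *quadrature of bandwidth $r$* is a positive measure $\nu$ on $\mathbb R^d$ such that

$$\int\phi\,d\nu=\int\phi\,dx\qquad\text{whenever }\hat\phi\in C_c^\infty(B_r).$$

Applying this to the translates of one $\phi\ge0$ shows that the $\nu$-mass of any unit ball is bounded in terms of $r$ and $d$.

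Call $r$ *feasible* if there are arbitrarily large open cubes $Q$, each admitting a quadrature of bandwidth $r$ whose support has at most $|Q|$ points in $Q$. Here $|Q|$ is the volume. Define

$$\Gamma_d=\sup\{r^2:\ r\text{ is feasible}\}.$$

Let $\gamma_d$ be Hermite's constant, the largest squared minimal distance of a lattice of covolume one.

**Lemma 1.** *In every dimension, $\gamma_d\le\Gamma_d\le4\gamma_d$. Moreover, $\Gamma_1=1$, $\Gamma_8=2$ and $\Gamma_{24}=4$, attained by $\mathbb Z$, $E_8$ and the Leech lattice.*

The proof in Appendix B uses the functions constructed in [17, 18]. With the computer-assisted planar function of the preprint [19], it also gives $\Gamma_2=2/\sqrt3$.

## IV. Results

### A. Pure many-body states

For each $n$, let $|\psi_\alpha\rangle$ be unit vectors depending continuously on $\alpha$. We call the family *regular* if the following conditions hold.

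(i) For almost every $\alpha$ there is a real symmetric matrix $J_\alpha$ such that, for all $u,v\in\mathbb R^d$,

$$\langle\psi_{\alpha+u/s}|\psi_{\alpha+v/s}\rangle\to e^{-(u-v)^TJ_\alpha(u-v)/8},$$

and $V=\int\sqrt{\det J_\alpha}\,d\alpha$ is finite.

(ii) $|\langle\psi_\alpha|\psi_{\alpha'}\rangle|\le C(1+s|\alpha-\alpha'|)^{-d-2}$, with $C$ independent of $n$.

(iii) $R_\infty=O(1/n)$.

Condition (i) is a form of local asymptotic normality [20]. The matrix $nJ_\alpha$ plays the role of the quantum Fisher information, so $\mathcal V=Vn^{d/2}$ is the Fisher volume. Note that $J_\alpha$ may diverge, as it does at a critical point. For $d\ge2$, the condition excludes Berry curvature, which is absent for the real families considered in [4].

**Theorem 1.** *For every regular family, as $\kappa\to\infty$,*

$$\mathcal E_\pm(\kappa)=\exp\Big[-\big(2\pi^2\Gamma_d+o(1)\big)(\kappa/V)^{2/d}\Big]. \tag{2}$$

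The proof is in Appendix A and has three steps. First, the Gram operator of the states turns the problem into the measurement of a position. Second, we sample this position with a quadrature whose nodes have density proportional to $\sqrt{\det J_\alpha}$. Third, we apply an arbitrary readout to superpositions of the labeled states. If it beat (2), its outcome probabilities would yield a quadrature with too few nodes.

#### 1. Number of measured qubits

Inverting (2), the condition $n\Delta_k\le\varepsilon$ has the threshold

$$\log_2k=\frac d2\log_2\frac{n\ln(1/\varepsilon)}{2\pi^2\Gamma_d}+\log_2V+o(1),$$

where first $n\to\infty$ and then $\varepsilon\to0$. The required $m$ is this number rounded up. The classical law would give $\frac d2\log_2(n/\varepsilon)+O(1)$.

#### 2. Examples

Appendix C verifies regularity in two cases. The first is $n$ copies of a smooth identifiable family of pure states, assumed real if $d\ge2$.

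The second is the ground state of the periodic Ising chain $H_h=\sum_i(Z_iZ_{i+1}+hX_i)$ with even $n$. For $h\in[h_0,h_1]$ with $0<h_0<1<h_1$, we find

$$V=\tfrac12\big(\arccos h_0+\arccos h_1^{-1}\big).$$

The range $[0.05,2]$ studied numerically in [4] has $V\approx1.284$. The exponent in (2) is then approximately $-11.97\cdot4^m/n$.

### B. Mixed states

Now let $d=1$ and $\rho_\alpha=\sigma_\alpha^{\otimes n}$. Assume that $\alpha\mapsto\sigma_\alpha$ is injective, $C^2$ and of constant rank, with $\dot\sigma_\alpha\ne0$. Let $L$ be the symmetric logarithmic derivative, so that $2\dot\sigma=L\sigma+\sigma L$. In an eigenbasis of $\sigma_\alpha$ with eigenvalues $p_a$, put

$$J_\alpha=\sum_{a,b}\frac{p_a+p_b}{2}|L_{ab}|^2,\qquad \beta_\alpha=\frac1{2J_\alpha}\sum_{a,b}\frac{(p_a-p_b)^2}{p_a+p_b}|L_{ab}|^2 ,$$

where entries and terms with $p_a=p_b=0$ are set to zero. Then $0\le\beta_\alpha\le1$, and $\beta_\alpha=1$ for pure states. It vanishes exactly on the closed set

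$$\mathcal C=\{\alpha:[\sigma_\alpha,\dot\sigma_\alpha]=0\}.$$

**Theorem 2.** *With $|\mathcal C|$ denoting Lebesgue measure,*

$$\lim_{\kappa\to\infty}\kappa^2\mathcal E_\pm(\kappa)=|\mathcal C|^3/12. \tag{3}$$

*If $\mathcal C$ is empty, then with $V=\int\sqrt{J_\alpha}\,d\alpha$ and $V_*=\int\sqrt{J_\alpha/\beta_\alpha}\,d\alpha$,*

$$e^{-(2\pi^2+o(1))\kappa^2/V^2}\le\mathcal E_\pm(\kappa)\le e^{-(2\pi^2-o(1))\kappa^2/V_*^2}. \tag{4}$$

For commuting data, (3) is the classical law. Any nonzero commutator removes the classical term, so exponential decay does not require purity. The proof in Appendix D combines our sampling measurement with two-step estimation [21].

### C. Systems of finite size

For one label, the effect can be seen without taking limits. Here we allow any distribution of labels on $[0,1]$, such as a finite training set. Let $\tau_l$ be the sum of the eigenvalues of $\bar\rho$ other than the $l$ largest.

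**Theorem 3.** *For any states and all integers $l,t\ge1$,*

$$\Delta_{l+2t}\le\frac{(l+t)^2}{t^4}\,\tau_l .$$

*In particular, $\Delta_k\le144\,\tau_{k/2}/k^2$ for $k=2^m\ge4$. Conversely, for every $k$ and every spectrum of $\bar\rho$, some task has $\Delta_k\ge\tau_{2k}/(32k^2)$.*

The proof is in Appendix E. As an application, take uniform labels and pure states. Suppose that $\theta\mapsto|\psi_{(1+\cos\theta)/2}\rangle$ extends analytically to $|\mathrm{Im}\,\theta|\le y$ with norm at most $B$. Projecting onto the span of its first $l$ cosine coefficients and using Parseval's identity gives $\tau_l\le\pi B^2e^{-2ly}$. Hence, for $m\ge2$ and in any Hilbert space dimension,

$$\Delta_{2^m}\le144\pi B^2\,4^{-m}e^{-y2^m}.$$

## V. Conclusion

We have determined the asymptotic price of measuring few qubits in regression on regular pure states. It depends on the data only through the Fisher volume, and it is exponentially smaller than classical quantization suggests. For copies of a mixed state, noncommutativity decides which behavior occurs.

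These results allow arbitrary circuits, so the lower bounds hold for every ansatz. We have not shown that shallow circuits attain them. The exact exponent in (4) and the case of several labels with Berry curvature also remain open.

## Appendix A: Proof of Theorem 1

We use the rescaled label $x=s\alpha$ and multiply all readout values by $s$. Positive constants $c,C$ do not depend on $n$ or $\kappa$. Conditions (i) and (ii) imply $J_\alpha\ge J_0$ for some number $J_0>0$.

### 1. The Gram operator

On $L^2(\mathbb R^d)$, let $X$ be the position and $D=-i\nabla/2\pi$ the frequency. Define

$$\Psi u=\int_{[0,s]^d}u(x)|\psi_{x/s}\rangle dx,\qquad G=\Psi^\dagger\Psi .$$

The kernel of $G$ is the overlap of the states. By the polar decomposition, we identify the span of the states with the range of $G$, so that $\Psi=\sqrt G$. Only the compression of a POVM to this span affects the cost. We may therefore regard readouts as POVMs on $L^2(\mathbb R^d)$.

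Write $\|A\|_s^2=s^{-d}\,\mathrm{Tr}A^\dagger A$, summed over components if $A$ is a vector. The cost of a readout with Naimark extension $N$ is given by

$$nR=\|Z\|_s^2,\qquad Z=N\sqrt G-\sqrt GX .$$

The limit in (i) is the kernel of $G_\alpha=w_\alpha(D)$, where

$$w_\alpha(\xi)=(8\pi)^{d/2}(\det J_\alpha)^{-1/2}e^{-8\pi^2\xi^TJ_\alpha^{-1}\xi}$$

is a probability density. Below, $\iint$ denotes integration over $\alpha$ and $\xi$. Let $g_i$ be the eigenvalues of $G$ on $L^2([0,s]^d)$, including zeros, and let $X_{ij}$ be the matrix elements of $X$ in its eigenbasis.

**Lemma 2.** *The following limits hold as $n\to\infty$.*

*(a) Let $\phi\in C_c^\infty(\mathbb R)$. For almost every $\alpha$, after moving the origin to $s\alpha$, we have $\phi(G)\to\phi(G_\alpha)$ and $[X,\phi(G)]\to[X,\phi(G_\alpha)]$ strongly, with uniformly bounded norms.*

*(b) For continuous $\phi$, $s^{-d}\,\mathrm{Tr}\,G\phi(G)\to\iint w\,\phi(w)$.*

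*(c) If $H$ is a bounded Borel function, continuous at $(t,t)$ for all but finitely many $t$, then*

$$s^{-d}\sum_{i,j}H(g_i,g_j)(g_i-g_j)^2|X_{ij}|^2\to\iint H(w,w)\frac{|\nabla w|^2}{4\pi^2}.$$

*Proof.* By (ii), the kernels of $G$ and $G'=[X,G]$ are bounded by the integrable function $C(1+|x-y|)^{-d-1}$. Both operators are thus uniformly bounded. By (i) and dominated convergence, they converge strongly after recentering, and the kernels of their products converge pointwise and boundedly.

Part (a) follows from Fourier inversion for $\phi$ and the formula $[X,e^{itG}]=i\int_0^te^{i\tau G}G'e^{i(t-\tau)G}d\tau$.

A trace divided by $s^d$ is the average over $\alpha$ of the diagonal of the kernel. This proves (b) for polynomials, and hence in general. It also proves (c) for $H(x,y)=x^py^q$. Indeed, the sum is then $\mathrm{Tr}\,G^pG'G^qG'^\dagger$, and the limiting operators are the Fourier multipliers $w_\alpha$ and $i\nabla w_\alpha/2\pi$.

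The positive measures integrated in (c) are supported in a fixed compact set, so they converge weakly. Their limit lies on the diagonal and has no atoms. This gives (c). ∎

### 2. Exchanging a readout for a position measurement

Call a POVM $F$ a *meter with noise* $Y\ge0$ if, as quadratic forms,

$$\int|\lambda-x|^2F(d\lambda)\le|X-x|^2+Y\qquad\text{for all }x\in[0,s]^d. \tag{A1}$$

The next lemma is used for both bounds.

**Lemma 3.** *For each $n$, take a readout with values in $[0,s]^d$, extension $N$ and cost $R=O(1/n)$. Take also a meter on $L^2([0,s]^d)$ with finitely many outcomes and noise $Y$. For $\epsilon>0$, let $\Pi$ be the spectral projector of $G$ on $(2\epsilon,\infty)$. Then there is a readout whose values are outcomes of the meter or points of $\mathbb Z^d\cap[0,s+1]^d$, and whose cost $R'$ satisfies*

$$nR'\le nR-\|(N-X)\sqrt G\,\Pi\|_s^2+s^{-d}\,\mathrm{Tr}\,YG+o_*(1).$$

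*Here $o_*(1)$ vanishes when $n\to\infty$ and then $\epsilon\to0$.*

*Proof.* Choose smooth functions $f_0,f_1\ge0$ with $f_0^2+f_1^2=1$ and derivatives at most $C/\epsilon$ in absolute value, such that $f_1=0$ below $\epsilon$ and $f_1=1$ above $2\epsilon$. First apply the instrument with Kraus operators $f_0(G)$ and $f_1(G)$. On outcome $1$, apply the meter. On outcome $0$, apply the given readout and round randomly to $\mathbb Z^d$. Then

$$nR'\le\|[X,f_1(G)\sqrt G]\|_s^2+s^{-d}\,\mathrm{Tr}\,YG+\|Zf_0(G)+\sqrt G[X,f_0(G)]\|_s^2+\tfrac d4s^{-d}\,\mathrm{Tr}\,Gf_0(G)^2 .$$

The last term is $o_*(1)$ by Lemma 2(b). Put

$$I_\epsilon=\iint_{w>2\epsilon}\frac{|\nabla w|^2}{16\pi^2w}.$$

The unrestricted integral equals $\int\mathrm{Tr}J_\alpha^{-1}d\alpha<\infty$, so its part with $w\le2\epsilon$ vanishes as $\epsilon\to0$. Applying Lemma 2(c) to squared difference quotients gives

$$\|[X,f_1(G)\sqrt G]\|_s^2=I_\epsilon+o_*(1),\qquad\|\sqrt G[X,f_0(G)]\|_s=o_*(1).$$

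Since $\|Z\|_s$ is bounded and $f_0(G)^2\le1-\Pi$, we obtain

$$nR'\le nR-\|Z\Pi\|_s^2+I_\epsilon+s^{-d}\,\mathrm{Tr}\,YG+o_*(1). \tag{A2}$$

Now $Z\Pi=(N-X)\sqrt G\,\Pi+[X,\sqrt G]\Pi$. Let $B=\frac12\Pi[X,G]\Pi G^{-1/2}$. Lemma 2(c) gives $\|B\|_s^2\to I_\epsilon$. Applied to

$$H(x,y)=1_{y>2\epsilon}\Big(\frac1{\sqrt x+\sqrt y}-\frac{1_{x>2\epsilon}}{2\sqrt y}\Big)^2,$$

it also gives $\|[X,\sqrt G]\Pi-B\|_s\to0$.

For each component, the Hilbert–Schmidt product of $B$ with $(N-X)\sqrt G\,\Pi$ is $-\frac12\mathrm{Tr}\big(\Pi(N-X)\Pi\,[X,G]\big)$. It is purely imaginary, being the trace of a Hermitian operator times an anti-Hermitian one. Therefore

$$\|Z\Pi\|_s^2=\|(N-X)\sqrt G\,\Pi\|_s^2+I_\epsilon+o(1).$$

Substitution into (A2) completes the proof. ∎

### 3. The sampling measurement

Let $\nu$ be a quadrature of bandwidth $r$, and let $S$ be a positive definite matrix. Denote by $\nu_S$ the image of $\nu/\det S$ under $S^{-1}$. It integrates $\phi$ exactly whenever $\hat\phi\in C_c^\infty(SB_r)$.

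**Lemma 4.** *Let $\vartheta:\mathbb R^d\to[0,\pi/2]$ be smooth, with $\cos\vartheta$ compactly supported in $SB_{r/2}$. Let $\varphi\in C_c^\infty$ be an even probability density with total variance $v_1$. Let $T(x,d\lambda)$ be a Markov kernel with mean $x$ and total variance at most $v_0$. Then*

$$F(d\lambda)=\cos\vartheta(D)\,\varphi(X-\lambda)\cos\vartheta(D)\,\nu_S(d\lambda)+\sin\vartheta(D)\,T(X,d\lambda)\sin\vartheta(D) \tag{A3}$$

*is a POVM. It satisfies (A1) for all $x\in\mathbb R^d$ with $Y=y(D)$, where*

$$y=v_1+v_0\sin^2\vartheta+|\nabla\vartheta|^2/4\pi^2 .$$

*Proof.* By density it suffices to consider a Schwartz function $u$. Put $u_1=\cos\vartheta(D)u$ and $u_0=\sin\vartheta(D)u$. The Fourier transform of $\varphi*|u_1|^2$ belongs to $C_c^\infty(SB_r)$. So $\nu_S$ integrates this function exactly, even after multiplication by a polynomial.

The total mass of $\langle u|F|u\rangle$ is thus $\|u_1\|^2+\|u_0\|^2=\|u\|^2$. Its second moment about $x$ is at most

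$$\|(X-x)u_1\|^2+\|(X-x)u_0\|^2+v_1\|u_1\|^2+v_0\|u_0\|^2 .$$

In the frequency representation $X=i\nabla/2\pi$. By the product rule, the first two terms sum to $\|(X-x)u\|^2+\|\nabla\vartheta(D)u\|^2/4\pi^2$. This is the IMS localization formula [22]. ∎

### 4. The upper bound

Fix a feasible $r$ and numbers $\eta,\theta\in(0,1)$. Put $\varrho=(\kappa-2)/((1+\eta)V)$, with $\kappa$ so large that $\varrho\ge1$.

Partition $[0,1]^d$ into finitely many cubes $Q_j$, with constant matrices $J_j\ge J_0$, so that

$$\sum_j|Q_j|\sqrt{\det J_j}\le(1+\eta)V$$

and $J_\alpha\le(1+\eta)J_j$ for $\alpha\in Q_j$, except on a set of total measure at most $\theta$. To obtain this, replace $J_\alpha$ by $J_0$ where its norm is very large, and average over a fine dyadic partition. The averages converge boundedly almost everywhere.

Set $S_j=\varrho^{1/d}J_j^{1/2}$, and let $W_j$ be the $\sqrt s$-neighborhood of $sQ_j$. Some quadrature of bandwidth $r$ has at most $|S_jW_j|+1$ support points in $S_jW_j$. Indeed, we can average over the translates of this set inside a much larger cube from the definition of feasibility.

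Apply Lemma 4 to this quadrature and $S_j$, with $v_1\le\theta$ and with $T$ the random rounding to $\mathbb Z^d$. Take $\vartheta(\xi)=\vartheta_0(S_j^{-1}\xi)$, where $\vartheta_0$ vanishes on $B_{(1-\eta)r/2}$ and depends only on $d,r,\eta$. This gives a POVM $F_j$ with noise

$$y_j(\xi)\le\theta+C\cdot1\{|S_j^{-1}\xi|>(1-\eta)r/2\},$$

where $C$ depends only on $d,r,\eta,J_0$.

Our meter is $\sum_j1_{sQ_j}F_j1_{sQ_j}$, with the outcomes of $F_j$ outside $W_j$ replaced by $0$. The operators $\cos\vartheta(D)$ and $1-\sin\vartheta(D)$ are convolutions with Schwartz functions. The replaced outcomes therefore have probability $O(s^{-3})$ in every state, and the noise is

$$Y=\sum_j1_{sQ_j}y_j(D)1_{sQ_j}+O(1/s).$$

Each $y_j(D)$ is a constant plus such a convolution. Dominated convergence gives

$$s^{-d}\,\mathrm{Tr}\,YG\to\sum_j\int_{Q_j}d\alpha\int y_jw_\alpha\,d\xi .$$

Now apply Lemma 3 to readouts with $nR\le nR_\infty+o(1)$. The new readout has at most $(\varrho(1+\eta)V+1+o(1))s^d$ values, which is at most $k$ for large $n$. Under $w_\alpha$, the variable $16\pi^2\xi^TJ_\alpha^{-1}\xi$ has the $\chi_d^2$ distribution. Letting $n\to\infty$, $\epsilon\to0$ and $\theta\to0$, in this order, yields

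$$\mathcal E_+(\kappa)\le C\Pr\Big[\chi_d^2>4\pi^2r^2\varrho^{2/d}\frac{(1-\eta)^2}{1+\eta}\Big].$$

We have $\ln\Pr[\chi_d^2>t]\sim-t/2$. The upper bound in (2) follows as $\eta\to0$ and $r^2\to\Gamma_d$.

### 5. The lower bound

Fix $r>\sqrt{\Gamma_d}$ and $\eta\in(0,1/2)$. We first show that approximate quadratures also need many nodes.

**Lemma 5.** *There are an open cube $Q$, a number $\delta>0$, and a unit vector $v$ with $\hat v\in C_c^\infty(B_\eta)$, with the following property. Every finitely supported probability measure $\mu$ with*

$$\int_{B_r}\big|\hat\mu-\widehat{|v|^2}\big|\,d\zeta\le\delta \tag{A4}$$

*has more than $|Q|$ atoms in $Q$.*

*Proof.* Since $r$ is not feasible, there is a cube $Q$ in which every quadrature of bandwidth $r$ has more than $|Q|$ support points. Take a unit vector $u$ with $\hat u\in C_c^\infty(B_\eta)$ and $u(0)\neq0$. Suppose that for every integer $\ell\ge1$ the claim fails for $v(z)=\ell^{-d/2}u(z/\ell)$ and $\delta=\ell^{-d-1}$. Let $\mu_\ell$ be a counterexample, and put $\nu_\ell=\ell^d\mu_\ell/|u(0)|^2$. For $\hat\phi\in C_c^\infty(B_r)$,

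$$\int\phi\,d\nu_\ell=\int\phi(z)\frac{|u(z/\ell)|^2}{|u(0)|^2}dz+O(\|\hat\phi\|_\infty/\ell).$$

Taking translates of one $\phi\ge0$ bounds the $\nu_\ell$-masses of unit balls uniformly. A subsequence therefore converges against all Schwartz functions. Its limit is a quadrature of bandwidth $r$ with at most $|Q|$ support points in the open set $Q$, a contradiction. ∎

By Lusin's theorem, choose a compact $\Omega\subset(0,1)^d$ on which (i) holds and $J_\alpha$ is continuous, with $\int_\Omega\sqrt{\det J_\alpha}\,d\alpha\ge(1-\eta)V$. Put

$$\varrho=\frac{\kappa}{(1-2\eta)V},\qquad S_\alpha=\varrho^{1/d}J_\alpha^{1/2}.$$

Take readouts with $k$ outcomes and $nR\le nR_k+o(1)$. For $\kappa\ge2$ their cost is $O(1/n)$, by (iii) and random rounding. For $\alpha\in\Omega$ and $|\zeta|\le r/2$, define the wave packets

$$v_{\alpha,\zeta}(x)=(\det S_\alpha)^{1/2}v(z)e^{2\pi i\zeta\cdot z},\qquad z=S_\alpha(x-s\alpha).$$

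Let $\mu_\alpha$ be the distribution of $S_\alpha(N-s\alpha)$ in the state $v_{\alpha,0}$. Let $\delta_\alpha$ be the left side of (A4) for $\mu_\alpha$.

*Step 1: counting the values.* By uniform continuity of $J_\alpha$ on $\Omega$,

$$\int_\Omega\det S_\alpha\;1\{S_\alpha(\lambda-s\alpha)\in Q\}\,d\alpha\le s^{-d}(|Q|+o(1))$$

uniformly in $\lambda$. Sum this over the $k$ values and use Lemma 5. The integral of $\sqrt{\det J_\alpha}$ over $\{\delta_\alpha\le\delta\}$ is then at most $\kappa/\varrho+o(1)=(1-2\eta)V+o(1)$. The rest of $\Omega$ carries at least $\eta V-o(1)$. Since $J_\alpha$ is bounded on $\Omega$,

$$\int_\Omega\delta_\alpha\,d\alpha\ge c-o(1). \tag{A5}$$

*Step 2: comparing $N$ with $X$.* On the Fourier support of every packet, $w_\alpha\ge2\epsilon_1$, where

$$\epsilon_1=c\exp\big[-2\pi^2(r+2\eta)^2\varrho^{2/d}\big].$$

Choose $\phi\in C_c^\infty(\mathbb R)$ with $0\le\phi\le1$. Let it vanish below $\epsilon_1$ and equal $1$ from $2\epsilon_1$ up to the uniform bound on $\|G\|$. Put $\Phi=\phi(G)$. Lemma 2(a) gives

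$$\|\Phi v_{\alpha,\zeta}-v_{\alpha,\zeta}\|\to0,\qquad\|[X,\Phi]v_{\alpha,\zeta}\|\to0,$$

pointwise and boundedly in $(\alpha,\zeta)$.

Let $U_\zeta=e^{2\pi i\zeta\cdot S_\alpha(N-s\alpha)}$. We have

$$\frac d{dt}U_{-t\zeta}\Phi v_{\alpha,t\zeta}=-2\pi i\,U_{-t\zeta}\,(S_\alpha\zeta)\cdot(N\Phi-\Phi X)v_{\alpha,t\zeta}.$$

Integration over $t$ gives

$$\|U_\zeta v_{\alpha,0}-v_{\alpha,\zeta}\|\le C\varrho^{1/d}\int_0^1\|(N-X)\Phi v_{\alpha,t\zeta}\|dt+o(1). \tag{A6}$$

Moreover,

$$\hat\mu_\alpha(2\zeta)=\langle U_\zeta v_{\alpha,0}|U_{-\zeta}v_{\alpha,0}\rangle,\qquad\widehat{|v|^2}(2\zeta)=\langle v_{\alpha,\zeta}|v_{\alpha,-\zeta}\rangle .$$

Hence $\delta_\alpha$ is at most $2^{d+1}$ times the integral of the left side of (A6) over $B_{r/2}$.

*Step 3: averaging over the packets.* We have $|v_{\alpha,\zeta}(x)|\le\bar v(x-s\alpha)$, where $\bar v(x)=C\varrho^{1/2}(1+\varrho^{1/d}|x|)^{-d-1}$. For each $\zeta$, Young's convolution inequality gives

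$$\int_\Omega|v_{\alpha,\zeta}\rangle\langle v_{\alpha,\zeta}|\,d\alpha\le s^{-d}\|\bar v\|_1^2=Cs^{-d}/\varrho .$$

Combining this with (A5), (A6) and the Cauchy–Schwarz inequality, we find

$$\|(N-X)\Phi\|_s^2\ge c\varrho^{1-2/d}-o(1).$$

Finally, apply Lemma 3 with $2\epsilon<\epsilon_1$, so that $G\Pi\ge\epsilon_1\Phi^2$. As the meter, measure $X$ and round randomly to a grid whose step tends to zero. Its noise tends to zero. Since $R'\ge R_\infty$, we conclude that

$$\mathcal E_-(\kappa)\ge c\,\epsilon_1\varrho^{1-2/d}.$$

The lower bound in (2) follows as $\eta\to0$ and $r^2\to\Gamma_d$. ∎

## Appendix B: Proof of Lemma 1

Take a lattice of covolume one whose dual has minimal distance $\sqrt{\gamma_d}$. By Poisson summation, its counting measure is a quadrature of that bandwidth. Every cube $Q$ has a translate containing at most $|Q|$ lattice points. Hence $\Gamma_d\ge\gamma_d$.

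Conversely, let $f$ be real and even, with $f$ and $\hat f$ continuous and integrable. Suppose that

$$f(0)=\hat f(0)=1,\qquad\hat f\ge0,\qquad f(\zeta)\le0\ \text{ for }|\zeta|\ge r_0 . \tag{B1}$$

We claim that $\Gamma_d\le r_0^2$. Otherwise, some feasible $r$ satisfies $r>r_1>r_0$. Put $f_1(\zeta)=f(r_0\zeta/r_1)$, and note that $f_1\le1$.

Let $Q$, of side $\ell$, and $\nu$ be as in the definition of feasibility. Let $\chi$ be the rescaling to $Q$ of a fixed smooth cutoff $0\le\chi_0\le1$ supported inside the unit cube. Then $\mu=\chi\nu=\sum_za_z\delta_z$ has at most $|Q|$ atoms.

The function $\chi$ differs from one with Fourier support in $B_{r-r_1}$ by a function whose Schwartz seminorms decay faster than any power of $\ell$. Thus $\hat\mu-\hat\chi$ decays faster than any power of $\ell$, uniformly on $B_{r_1}$. It follows that $\sum_za_z=|Q|\int\chi_0+o(1)$, and that

$$\Big(\frac{r_1}{r_0}\Big)^d\sum_za_z^2\le\sum_{z,z'}a_za_{z'}\hat f_1(z-z')=\int f_1|\hat\mu|^2\le\int_{B_{r_1}}|\hat\mu|^2\le|Q|+o(1).$$

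The Cauchy–Schwarz inequality now gives $(\int\chi_0)^2\le(r_0/r_1)^d$. This is false when $\int\chi_0$ is close to $1$, which proves the claim.

Let $b_d$ be the radius of a ball of volume one. The autocorrelation of this ball satisfies (B1) with $r_0=2b_d$, which gives $\Gamma_1=1$. It also gives $\Gamma_d\le4\gamma_d$, since the Minkowski–Hlawka theorem implies $\gamma_d\ge b_d^2$.

Schwartz functions satisfying (B1) exist with $r_0=\sqrt2$ for $d=8$ [17] and with $r_0=2$ for $d=24$ [18]. These are the minimal distances of the self-dual $E_8$ and Leech lattices. ∎

## Appendix C: Regular families

### 1. Copies of a pure state

Let $|\phi_\alpha\rangle$ be a $C^2$ family such that $\alpha\mapsto|\phi_\alpha\rangle\langle\phi_\alpha|$ is an injective immersion. Assume that the vectors are real, or that $d=1$ and the phase is chosen so that $\langle\phi|\dot\phi\rangle=0$. Taylor expansion gives

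$$\langle\phi_\alpha|\phi_{\alpha+t}\rangle=1-t^TJ_\alpha t/8+o(|t|^2),\qquad(J_\alpha)_{ab}=4\langle\partial_a\phi|\partial_b\phi\rangle,$$

uniformly in $\alpha$. By compactness, $|\langle\phi_\alpha|\phi_{\alpha'}\rangle|\le e^{-c|\alpha-\alpha'|^2}$. Taking $n$th powers proves (i) and (ii).

For (iii), measure an informationally complete POVM on each copy. Output the label $\tilde\alpha$ whose outcome distribution is closest to the observed frequencies. The map from labels to distributions is bi-Lipschitz, so

$$\mathbb E|\tilde\alpha-\alpha|^4\le C/n^2. \tag{C1}$$

The same estimator works for the mixed states of Section IV B.

### 2. Transverse field Ising Hamiltonian

Let $n\ge4$ be even. Up to an isometry independent of $h$, the Jordan–Wigner solution (see, e.g., [23]) gives the ground state

$$\bigotimes_q\Big(\cos\frac{\theta_q}2|0\rangle+\sin\frac{\theta_q}2|1\rangle\Big),\qquad\theta_q=\arg(h-\cos q+i\sin q),$$

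where $q=\pi/n,3\pi/n,\dots,(n-1)\pi/n$. The overlap of two such states is $\prod_q\cos\frac12(\theta_q(h)-\theta_q(h'))$. We have

$$-\partial_h\theta_q=\frac{\sin q}{1+h^2-2h\cos q}\ge\frac{\sin q}{(1+h_1)^2}.$$

Use $\sum_q\sin^2q=n/4$ and $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. The overlap is then at most $e^{-cn(h-h')^2}$, which proves (ii).

For $h\ne1$, expanding the cosines proves (i) with

$$J_h=\frac1{2\pi}\int_0^\pi(\partial_h\theta_q)^2dq=\begin{cases}1/\big(4(1-h^2)\big),&h<1,\\ 1/\big(4h^2(h^2-1)\big),&h>1.\end{cases}$$

Integrating $\sqrt{J_h}$ gives the stated $V$, which is unchanged when the labels are rescaled to $[0,1]$.

For (iii), measure the average of the Pauli $Z$ operators of the $n/2$ factors. Its variance is at most $2/n$. Its mean $\frac2n\sum_q\cos\theta_q$ has derivative at least $(1+h_1)^{-3}/2$. Inverting the mean gives an estimator with cost $O(1/n)$.

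## Appendix D: Proof of Theorem 2

### 1. The upper bounds

Let $K$ solve $\sigma K+K\sigma=i[L,\sigma]$, with zero block on the kernel of $\sigma$. Up to convention, this is Holevo's commutation operator applied to $L$ [24]. Since the rank is constant, $L$, $K$, $J$ and $\beta$ are $C^1$ in $\alpha$. In the eigenbasis of $\sigma$, one checks that

$$\mathrm{Tr}\,\sigma K=\mathrm{Tr}\,\dot\sigma K=0,\qquad\mathrm{Tr}\,\sigma K^2=\beta J,\qquad\mathrm{Tr}\,\sigma LK=i\beta J. \tag{D1}$$

Fix a continuous function $\varrho\ge1$ on $[0,1]$ with integral $\kappa$. Place the $k$ values at equally spaced quantiles of $\varrho/\kappa$. Fix also $\delta,\eta\in(0,1)$, an integer $A\ge2$, and $\theta>0$ such that $\{\beta_\alpha=\theta\}$ has measure zero.

Use $\lfloor\delta n\rfloor$ copies to obtain the estimate $\tilde\alpha$ of (C1), and let $n'$ be the number of remaining copies. Measure labels from $\tilde\alpha$ in units of $1/\sqrt{n'}$. The true label is then $u=\sqrt{n'}(\alpha-\tilde\alpha)$, and $\mathbb Eu^4$ is bounded.

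Let $x_0$ be the value nearest to $\tilde\alpha$, and let $x_j$, $|j|\le A$, be its neighbors, as far as they exist. Their spacing is $h+o(1)$, where $h=\sqrt{1-\delta}/\varrho(\tilde\alpha)$. On the remaining copies, define

$$X_n=\frac1{\sqrt{n'}}\sum_i\frac{L^{(i)}}{J},\qquad D_n=\frac1{\sqrt{n'}}\sum_i\frac{K^{(i)}}{4\pi\beta},$$

with all quantities evaluated at $\tilde\alpha$. There are two cases.

If $\beta_{\tilde\alpha}\le\theta$, measure $X_n$ and output the nearest $x_j$. The operator $D_n$ is not needed.

Otherwise, take (A3) for the lattice $x_0+h\mathbb Z$ with weights $h$. Use $\vartheta(\xi)=\vartheta_0(h\xi)$ from Appendix A.4 with $r=1$. Let $T$ add noise of density $\varphi$ and then round randomly to this lattice. Replace $(X,D)$ by $(X_n,D_n)$ to obtain positive operators $E_j$ for $|j|\le A$, and let $\Sigma$ be their sum. Measure the POVM

$$\max(\Sigma,1)^{-1/2}E_j\max(\Sigma,1)^{-1/2},$$

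with the remainder assigned to $j=0$, and output $x_j$.

Fix $\alpha\in(0,1)$, and consider any sequence along which $u$ and $x_0$ converge. The expectation of a product of exponentials of $iX_n$ and $iD_n$ is the $n'$th power of a single-copy expectation. Expand the latter to second order and use (D1). The limit is the corresponding expectation in the Gaussian state of $(X,D)$ with means $(u,0)$, variances $1/J$ and $J/(16\pi^2\beta)$, and zero symmetrized covariance.

By Fourier inversion, this convergence extends to products of functions that are constants plus Schwartz functions. By polynomial approximation, it extends to products that also contain continuous functions of $\Sigma$. In the limit $\Sigma\le1$. The outcome probabilities thus converge to those of the corresponding measurement on the Gaussian state, truncated to $|j|\le A$. By compactness, the resulting bounds hold uniformly for bounded $u$.

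For $|u|\le Ah/4$, truncation can only decrease the error. For larger $|u|$, the squared error is $O(u^2)$, which contributes $O(A^{-2})$ on average.

Without truncation, rounding the Gaussian variable has mean squared error $1/J+h^2/12+o(h^2)$, uniformly in the offset. This is Sheppard's correction, and it follows from Poisson summation. By Lemma 4 and the Gaussian tail bound, the sampling measurement has error at most

$$1/J+v_1+Ch^{-2}e^{-2\pi^2(1-\eta)^2\beta/(Jh^2)} .$$

Integrate over $\alpha$ by Fatou's lemma, which applies because the rescaled errors are uniformly bounded. Then let $A\to\infty$, $v_1\to0$ and $\delta\to0$. This gives

$$\limsup_nnR_k\le\int\frac{d\alpha}J+\int_{\beta\le\theta}\frac{1+o(1)}{12\varrho^2}d\alpha+C\int_{\beta>\theta}\varrho^2e^{-2\pi^2(1-\eta)^2\beta\varrho^2/J}d\alpha, \tag{D2}$$

where $o(1)$ vanishes as $\min\varrho\to\infty$.

In particular, $\limsup nR_\infty\le\int J^{-1}d\alpha$. We prove the matching lower bound below, so the last two terms of (D2) bound $\mathcal E_+$.

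For (3), take $\varrho=\kappa\varrho_0$, and let $\kappa\to\infty$ and then $\theta\to0$. We get $\limsup\kappa^2\mathcal E_+\le\frac1{12}\int_{\mathcal C}\varrho_0^{-2}$. Since $\mathcal C$ is closed, this integral can be brought arbitrarily close to $|\mathcal C|^3$ with positive continuous probability densities $\varrho_0$.

For (4), take $\theta<\min\beta$ and $\varrho=\kappa\sqrt{J/\beta}/V_*$, and let $\eta\to0$.

### 2. The lower bounds

Let $b_\alpha$ be the bias of a readout with cost $R\to0$, and put $O_\alpha=\alpha+\sum_iL^{(i)}/(nJ_\alpha)$. Expanding the square gives

$$n\|(N-\alpha)\sqrt{\rho_\alpha}\|_2^2=\frac{1+2\dot b_\alpha}{J_\alpha}+n\|(N-O_\alpha)\sqrt{\rho_\alpha}\|_2^2 . \tag{D3}$$

Integrate this against a smooth cutoff $0\le\chi\le1$ supported in $(0,1)$. After integration by parts, the term with $\dot b_\alpha$ is $O(\sqrt R)$ and vanishes. Letting $\chi\uparrow1$ proves $\liminf nR_\infty\ge\int J^{-1}d\alpha$.

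Now let $\Lambda$ be the set of $k$ values. For $\alpha\in\mathcal C$, the operators $O_\alpha$ and $\rho_\alpha$ commute. Evaluating the last term of (D3) in a common eigenbasis bounds it below by $\mathbb E\,\phi_n(sO_\alpha)$, where

$$\phi_n(x)=\min\{\mathrm{dist}(x,s\Lambda),\,|\mathcal C|/2\kappa\}^2 .$$

These functions are uniformly bounded and Lipschitz. By the central limit theorem, we may replace $sO_\alpha$ by $s\alpha$ plus a normal variable of variance $1/J_\alpha$. After integration over $\mathcal C$, this normal shift has an $o(1)$ effect, by continuity of translations in $L^1$.

The labels with $\mathrm{dist}(s\alpha,s\Lambda)\le t$ have measure at most $2\kappa t$. Hence

$$\int_{\mathcal C}\phi_n(s\alpha)\,d\alpha\ge\int_0^{|\mathcal C|/2\kappa}2t\,(|\mathcal C|-2\kappa t)\,dt=\frac{|\mathcal C|^3}{12\kappa^2}.$$

This completes the proof of (3).

For (4), solve the matrix equation $\dot\phi_\alpha=L\phi_\alpha/2$ with $\phi_0=\sqrt{\sigma_0}$. By uniqueness of solutions, $\phi_\alpha\phi_\alpha^\dagger=\sigma_\alpha$. Thus $\phi_\alpha$, viewed as a vector, purifies $\sigma_\alpha$. It satisfies $\langle\phi|\dot\phi\rangle=0$ and $4\|\dot\phi\|^2=J_\alpha$, so its tensor powers are regular by Appendix C.

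Access to the purification cannot increase $R_k$. For both families, $nR_\infty\to\int J^{-1}d\alpha$. The lower bound in (4) therefore follows from Theorem 1 with $\Gamma_1=1$. ∎

## Appendix E: Proof of Theorem 3

The following lemma starts from a Nyström approximation and then adapts the iterated rounding of Beck and Fiala [25] to eigenvalues.

**Lemma 6.** *Let $0\le M\le1$, let $\mathcal S$ be a subspace of dimension at most $l$, and let $h>0$. For every integer $t\ge1$ there is an operator $0\le N\le M$ such that $N=M$ on $\mathcal S$, $\|M-N\|\le h(1+l/t)$, and fewer than $l+t$ eigenvalues of $N$ lie outside $h\mathbb Z$.*

*Proof.* Let $B=h\lfloor M/h\rfloor$ and $A=M-B$, so that $0\le A\le h$. Let $P$ project onto $\sqrt A\,\mathcal S$, and put $N_0=B+\sqrt AP\sqrt A$. Then $N_0=M$ on $\mathcal S$, and

$$N_0\ge B,\qquad0\le M-N_0\le h,\qquad\mathrm{Tr}(N_0-B)\le lh .$$

Start with $N=N_0$. Let $W$ be the span of the eigenvectors of $N$ with eigenvalues outside $h\mathbb Z$. If $\dim W\ge l+t$, the projector $P'$ onto $W\cap\mathcal S^\perp$ has rank at least $t$. Replace $N$ by $N-\epsilon P'$, increasing $\epsilon$ from zero until an eigenvalue on $W$ first reaches $h\mathbb Z$. This leaves $N$ unchanged on $\mathcal S$ and on $W^\perp$, and it decreases $\dim W$. Repeat until $\dim W<l+t$.

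No eigenvalue crosses a point of $h\mathbb Z$. The ordered eigenvalues of $N$ therefore remain at least those of $B$, and in particular $N\ge0$. The step lengths satisfy

$$t\sum\epsilon\le\mathrm{Tr}(N_0-N)\le\mathrm{Tr}(N_0-B)\le lh .$$

Hence $0\le N_0-N\le lh/t$, which proves the lemma. ∎

Apply Lemma 6 to the operator $M$ in (1), with $h=1/t$ and with $\mathcal S$ spanned by the $l$ leading eigenvectors of $\bar\rho$. The observable $N$ has at most $(t+1)+(l+t-1)=l+2t$ distinct eigenvalues. Since $M-N$ vanishes on $\mathcal S$, Eq. (1) gives

$$\Delta_{l+2t}\le\|M-N\|^2\tau_l\le(l+t)^2t^{-4}\tau_l .$$

The choice $l=k/2$, $t=k/4$ gives the constant $144$.

For the converse, let $p_1\ge p_2\ge\dots$ be the spectrum, padded with zeros. With probability $p_j$, prepare the basis state $|j\rangle$ and give it the label $(j\bmod2k)/2k$. Then $R_\infty=0$. Since $p_j\ge\frac1{2k}\sum_{i=j+1}^{j+2k}p_i$, each of the $2k$ labels has probability at least $\tau_{2k}/2k$. For any $k$ values, at least $k$ labels are at distance at least $1/4k$ from all of them. Thus $R_k\ge\tau_{2k}/(32k^2)$. ∎
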